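\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal S}
\newcommand{\CC}{\mathcal C}
\newcommand{\col}{\mathrm{col}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\midr}{mid}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{problem}{\bf Problem}
\newtheorem{fact}{\bf Fact}
\newenvironment{pf}[1][Proof]{\par\smallskip{\it #1:} }{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{Resilient State Estimation with Linearly Many Inspections
for Nonlinear Systems of Fixed Dimension and Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State estimation is studied for uniformly observable nonlinear systems in which $q$ of $p$ sensors may be compromised. The local identification scheme of Kim, Lee, Sandberg, and Johansson inspects a number of sensor subsets that is exponential in $q$, however the system is decomposed. We show that, under Lipschitz redundant observability and with no decomposition, a precomputed list of $q\,d^{n+o(1)}$ subsets suffices when the observability maps are polynomials of degree $d$ and the state dimension $n$ is fixed. This bound does not depend on $p$, on the noise level, or on the redundancy constant $M$. For other smooth systems, $d$ is replaced by a degree of approximation, which depends on the conditioning or on the required accuracy. For $n\ge2$, large $d$, and $q\ge(n\ln d)^2$, the length of the list is optimal in the worst case up to the factor $d^{o(1)}$. The estimation and identification errors are of order $M^2$ times the observer error. Under a standard parameterized complexity assumption, this exponent cannot be lowered in time polynomial in the input size up to a factor depending on $n$.
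\end{abstract}

\section{Introduction}

A controller that receives its measurements over a network has to allow for some of them being forged. If an adversary controls at most $q$ of the $p$ sensors, the usual condition for recovering the state is that the system stays observable after any $2q$ sensors are deleted \cite{Fawzi14,Chong15,Kim19}. The condition does not say which sensors to trust. The direct way to find out is to inspect all $\binom pq$ possibilities.

Redundancy, however, also means that many different small sets of sensors carry the same information. An estimator needs only one of these sets to escape the attack. This paper asks how many sets must be prepared in advance to be sure of that.

\subsection{Related Work}

For linear systems, attack identification is combinatorial \cite{Pasqualetti13} and state reconstruction is NP-hard in general. It takes polynomial time under sparse observability when all eigenvalues have geometric multiplicity one \cite{Mao22}. For nonlinear systems, the estimators in \cite{Chong20,Yang20,Gootzen26} use banks of observers indexed by sensor subsets. The method of \cite{Shoukry15} prunes the search by satisfiability modulo theory for flat systems, and \cite{Kim19} runs one observer per sensor and searches $\binom pq$ subsets.

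The closest result is due to Kim, Lee, Sandberg, and Johansson \cite[Theorem~2]{KLSJ}. When the projected partial estimates form redundant local groups $P_1,\dots,P_l$, their scheme needs $\sum_j\binom{|P_j|}{q}$ inspections. A nontrivial redundant group has at least $2q+1$ members, so every term of this sum is at least $2^q$.

Counts that are polynomial for a fixed dimension are known in robust model fitting. Exact methods examine $p^{O(n)}$ candidates \cite{Enqvist15,Chin18}, and for linear models the time can be lowered to $(q+1)^n\,\mathrm{poly}(p,n)$. Without a redundancy assumption the fitting problem is W[1]-hard in $n$ \cite{Chin18}. Random sample consensus \cite{RANSAC} fits small random subsets, but relies on such subsets determining the model, which redundant observability does not ensure. One can also test every point of a grid in the state space, at a cost that grows as the noise level decreases.

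Several of our tools are borrowed. Random subsets are used to avoid all small fault sets in \cite{Dinitz11}, and small summaries that tolerate outliers or corruptions are studied in \cite{AHY08,Prabhu26}. Lemma~\ref{lem:proxy} is a variant of Barvinok's polynomial approximation of a norm \cite{Barvinok}, obtained with barycentric spanners \cite{AK08}. The product in the proof of Lemma~\ref{lem:hit} resembles the one in the analysis of random contraction \cite{KS96}. We also use sample compression \cite{FW95}, Whitney's dimension count for embeddings, and Selman's self-reduction argument \cite{Selman79}.

\subsection{Contribution}

We prove that, for polynomial observability maps of degree $d$ in a fixed dimension $n$, there is a list of $q\,d^n(\ln 2d)^{O(n)}$ sensor sets with the following property. Every attack on $q$ sensors misses a member that distinguishes states nearly as well as the worst set of $p-2q$ sensors does. The members have size bounded independently of $p$ and $q$. The list is produced offline by a randomized algorithm, and a successful list works for all attacks and all times.

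Inspecting this list solves the resilient estimation problem under the redundancy and invertibility conditions of \cite{KLSJ}. For fixed $n$ and $d$, the number of inspections is linear in $q$ and independent of $p$. In the general bounds above it is exponential in $q$, or a polynomial whose degree grows with $n$. No decomposition is required, but if one is available, each term $\binom{|P_j|}{q}$ is replaced by a term linear in $q$. Non-polynomial maps are handled by polynomial approximation.

The reduction has two costs. The multiplier of $q$ in our bound is very large, so the general gain is asymptotic. Also, the error bound for the identified sensors has order $M^2$, where $M$ is the redundancy constant, whereas exhaustive search gives order $M$. The factor in the final estimation error is $(1+\eps)(M^2+2M)$, against $2M^2+M$ in \cite{KLSJ}.

Finally, we prove two lower bounds. For $n\ge2$, large $d$, and $q\ge(n\ln d)^2$, some systems need lists of length $q\,d^{n-o(1)}$. Moreover, unless $k$-SUM is fixed-parameter tractable, neither error can be reduced to order $M^{2-\eta}$ by an algorithm that is fixed-parameter tractable in $n$.

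\subsection{Organization}

Section~\ref{sec:pre} describes the model and collects the cited results. Section~\ref{sec:list} constructs the lists, Section~\ref{sec:est} builds the estimator, and Section~\ref{sec:lower} proves the lower bounds. An example is worked out in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the infinity norm, and $L(\cdot)$ for the Lipschitz constant in that norm. For a stacked vector or map $z=\col\{z_i\}_{i=1}^p$ and $I\subset[p]$, put $z_I=\col\{z_i\}_{i\in I}$, with $\|z_\emptyset\|=0$. For a nonempty finite set of vectors, $\midr$ denotes the coordinatewise average of the maximum and the minimum. Degree means total degree, and degree bounds are positive integers. Lipschitz left inverses are extended componentwise to the whole space with the same constant.

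\subsection{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad y=h(x)+a+v,
\end{equation}
where $f,g,h$ are smooth and $y(t)\in\R^p$. The scalar input $u$ and the noise $v$ are bounded, and $x(t)$ stays in a known compact set $\X\subset\R^n$.

{\bf Attack model:} There is an unknown set $A\subset[p]$ with $|A|\le q$ such that $a_i\equiv0$ for $i\notin A$. The other components of $a$ are arbitrary, and the adversary may know the plant and the whole estimator. Throughout, $q\ge1$ and $p>2q$.

\begin{problem}\label{prob:est}
Using $u$ and $y$, produce an estimate of $x(t)$ with an error bound that is independent of $a$.
\end{problem}

\subsection{Preliminaries}

We use the observers of \cite{Kim19,KLSJ}, one for each sensor.

\begin{assumption}\label{asm}
For every $i\in[p]$ there is a diffeomorphism $x\mapsto(z_i,z_i')$, with $z_i\in\R^{n_i}$ and $z_{i,1}=h_i(x)$, under which
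\[
\dot z_{i,j}=z_{i,j+1}+\beta_{i,j}(z_{i,1},\dots,z_{i,j})u\quad(j<n_i),\qquad
\dot z_{i,n_i}=\alpha_i(z_i)+\beta_{i,n_i}(z_i)u.
\]
\end{assumption}

Then $z_i=\Phi_i(x):=\col\{L_f^{j-1}h_i(x)\}_{j=1}^{n_i}$. We call $\Phi_i$ the observability map of sensor $i$.

\begin{proposition}[\cite{Gauthier92,Kim19}; see {\cite[Proposition~1]{KLSJ}}]\label{prop:obs}
Under Assumption~\ref{asm}, a high gain observer driven by $u$ and $y_i$ gives $\hat z_i(t)$ with $\|\hat z_i(t)-\Phi_i(x(t))\|\le\delta_i(t)$ for all $t\ge0$, provided $i\notin A$. Here $\delta_i$ is the maximum of a decaying exponential and a constant, and is independent of $a$.
\end{proposition}

Put $\Phi=\col\{\Phi_i\}_{i=1}^p$ and $\delta=\max_i\delta_i$. At each time, which we suppress,
\begin{equation}\label{eq:data}
\|\hat z_i-\Phi_i(x)\|\le\delta\quad\text{for all } i\notin A,\qquad |A|\le q,\quad x\in\X.
\end{equation}
For $x,x'\in\X$, define
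\[
\Delta_I(x,x')=\|\Phi_I(x)-\Phi_I(x')\|,\qquad
\omega(x,x')=\min_{|I|=p-2q}\Delta_I(x,x').
\]
Equivalently, $\omega$ is the $(2q+1)$-th largest of the numbers $\|\Phi_i(x)-\Phi_i(x')\|$. The redundancy condition of \cite{KLSJ} takes the following form.

\begin{definition}
The map $\Phi$ is \emph{$2q$-Lipschitz redundant with constant $M\ge1$} if $\Delta_{[p]}\le M\omega$ on $\X\times\X$.
\end{definition}

Together with a Lipschitz left inverse $\Phi^{-1}$, this is the redundant observability condition of \cite{Kim19}. It gives
\begin{equation}\label{eq:mu}
\|x-x'\|\le\mu\,\omega(x,x')\quad\text{for all }x,x'\in\X,
\end{equation}
with $\mu=L(\Phi^{-1})M$.

Besides Hoeffding's inequality, two classical facts are needed.

\begin{fact}[{\cite[Theorem~6.2.1]{Matousek}}]\label{fact:sign}
If $N\ge m\ge2$, then $N$ polynomials of degree at most $d$ on $\R^m$ realize at most $(50dN/m)^m$ sign vectors in $\{-,0,+\}^N$.
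\end{fact}

\begin{fact}[Vapnik--Chervonenkis; {\cite[Theorem~12.5]{DGL}}]\label{fact:vc}
Suppose that a class of events picks out at most $\Pi$ different subsets from any $s$ points. For $s$ independent and identically distributed samples, the probability that the empirical frequency of some event in the class differs from its probability by more than $\tau$ is at most $8\Pi e^{-s\tau^2/32}$.
\end{fact}

\section{Main Results}

Along with Problem~\ref{prob:est}, we treat the identification problem of \cite{KLSJ}.

\begin{problem}\label{prob:id}
Given \eqref{eq:data}, find $p-q$ indices $i$ for which $\|\hat z_i-\Phi_i(x)\|$ has a bound independent of the attack.
\end{problem}

An \emph{inspection} of a set $S\subset[p]$ is the computation of
\begin{equation}\label{eq:inspect}
x_S\in\arg\min_{x'\in\X}\|\hat z_S-\Phi_S(x')\|.
\end{equation}
This is the minimization performed for each case in \cite{KLSJ}, except that we keep the minimizer. As in that paper, it is in general a nonconvex problem, and complexity is measured by the number of inspections.

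\subsection{Short Inspection Lists}\label{sec:list}

\begin{definition}\label{def:list}
A set $S\subset[p]$ is \emph{$(\eps,\sigma)$-informative} if
\[
\omega\le(1+\eps)(\Delta_S+2\sigma)\quad\text{on }\X\times\X.
\]
A family $\LL$ of subsets of $[p]$ is an \emph{$(\eps,\sigma)$-list} for $\Phi$ if every $A\subset[p]$ with $|A|\le q$ is disjoint from some $(\eps,\sigma)$-informative member of $\LL$.
\end{definition}

The $\binom pq$ sets of size $p-q$ form a $(0,0)$-list. Allowing $\eps>0$ gives a much shorter one. With a sufficiently large absolute constant $c$, set
\begin{equation}\label{eq:G}
G(m,d,\eps)=\Big(\frac d\eps\Big)^{m}\Big(c\,m\ln\frac{2md}{\eps}\Big)^{15m}.
\end{equation}

\begin{theorem}\label{thm:list}
Suppose that $\Phi=\Gamma\circ\chi$ on $\X$, where $\chi:\X\to\R^m$ is any map and $\Gamma$ is a polynomial map of degree at most $d$. Let $\eps\in(0,1]$ and $G=G(m,d,\eps)$. Then $\Phi$ has an $(\eps,0)$-list of at most $Gq$ sets, each containing at most $G^2$ sensors.
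\end{theorem}

The basic case is $\chi(x)=x$ and $m=n$. No redundancy is assumed at this point, and $G$ does not depend on the coefficients of $\Gamma$.

The proof first merges the sensors into a bounded number of random pools, each represented by one polynomial. For every pair of states, about twice as many pools distinguish the pair as an attack is likely to reach. We then choose pools so that all pairs are distinguished, with a good chance of avoiding the attack. The two lemmas below supply these steps.

\begin{lemma}\label{lem:proxy}
In the setting of Theorem~\ref{thm:list}, let $k\ge2$ be even and $D=\binom{kd+2m}{2m}$. For every $R\subset[p]$ there are a set $B(R)\subset R$ with $|B(R)|\le D$ and a polynomial $W_R$ on $\R^{2m}$ of degree at most $kd$ such that
\begin{equation}\label{eq:proxy}
\Delta_R(x,x')^k\le W_R(\chi(x),\chi(x'))\le2D\,\Delta_{B(R)}(x,x')^k
\quad\text{for all }x,x'\in\X.
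\end{equation}
\end{lemma}

\begin{pf}
For each scalar component $\phi$ of $\Gamma_R$, form the nonnegative polynomial $(\phi(\xi)-\phi(\xi'))^k$. These polynomials span a space of dimension $D'\le D$. Choose among them a basis $w_1,\dots,w_{D'}$ in which each of them has coordinates in $[-2,2]$. By Cramer's rule, a basis of largest absolute determinant has this property. Let $B(R)$ consist of the sensors that supply the basis, and put $W_R=2\sum_jw_j$. The first inequality holds because all $w_j$ are nonnegative. The second holds because $w_j(\chi(x),\chi(x'))\le\Delta_{B(R)}(x,x')^k$ for each $j$.
\end{pf}

\begin{lemma}\label{lem:hit}
Let $0<\beta<\alpha$ and $\gamma=\beta/\alpha$. Let $\CC$ be a family of $N\ge1$ finite sets, each with at least $\alpha$ elements. There is a random set $H\subset\bigcup\CC$ that always meets every member of $\CC$ and satisfies
\[
\Pr(H\cap J=\emptyset)\ge(1-\gamma)N^{-\gamma}\quad\text{for every set $J$ with }|J|\le\beta.
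\]
\end{lemma}

\begin{pf}
Put $\varphi(0)=1$ and $\varphi(N)=\prod_{j=1}^N(1-\gamma/j)^{-1}$. We prove the lower bound $1/\varphi(N)$ by induction, starting from $H=\emptyset$ for $N=0$.

The increments $\varphi(N)-\varphi(N-1)=\gamma\varphi(N)/N$ are nonincreasing, since the ratio of consecutive ones is $N/(N+1-\gamma)$. Let $U=\bigcup\CC$. For $i\in U$, let $N_i<N$ be the number of members not containing $i$. Then
\[
\varphi(N_i)\le\varphi(N)\Big(1-\gamma\,\frac{N-N_i}{N}\Big).
\]
Since $\sum_{i\in U}(N-N_i)\ge\alpha N$, summation gives
\[
Z:=\sum_{i\in U}\varphi(N_i)\le\varphi(N)(|U|-\beta).
\]
Select $i$ with probability $\varphi(N_i)/Z$. Add to it the random set given by the induction hypothesis for the $N_i$ remaining members. The result $H$ meets all members, and
\[
\Pr(H\cap J=\emptyset)\ge\sum_{i\in U\setminus J}\frac{\varphi(N_i)}{Z}\cdot\frac1{\varphi(N_i)}
\ge\frac{|U|-\beta}{Z}\ge\frac1{\varphi(N)}.
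\]
Finally, $1-\gamma/j\ge(1-1/j)^\gamma$ for $j\ge2$, so $1/\varphi(N)\ge(1-\gamma)N^{-\gamma}$.
\end{pf}

In the application, pairs of states give roughly $N=d^{2m}$ sets, and $\gamma$ is close to $1/2$. This is the source of the factor $d^m$ in \eqref{eq:G}.

\begin{pf}[Proof of Theorem~\ref{thm:list}]
\emph{Step 1: parameters.} For an integer $\ell\ge8$, let
\[
s=32\ell^5,\qquad k=2\lceil\ell/\eps\rceil,\qquad \Pi=(s+1)(25kds^2)^{2m}.
\]
Since $k\le4\ell/\eps$,
\begin{equation}\label{eq:Pi}
\Pi\le33\ell^5\,(102400\,\ell^{11}d/\eps)^{2m}.
\end{equation}
Fix the least $\ell\ge8$ for which $32\Pi\le e^\ell$. By \eqref{eq:Pi}, $\ln(32\Pi)=O(m\ln(\ell d/\eps))$, and hence $\ell=O(m\ln(2md/\eps))$ with an absolute constant. Also $\ell\ge2m$, because $e^\ell\ge25^{2m}$. With $D\le(kd+1)^{2m}$ as in Lemma~\ref{lem:proxy},
\begin{equation}\label{eq:par}
sD\le\Pi,\qquad (1+\eps)^k\ge e^{k\eps/2}\ge e^\ell\ge2D.
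\end{equation}
Fix $B(R)$ and $W_R$ for every $R\subset[p]$.

\emph{Step 2: one random set.} Draw independent pools $R_1,\dots,R_s\subset[p]$, each containing every sensor independently with probability $1/(\ell q)$. For $\zeta\in\R^{2m}$ and $\theta\in\R$, put
\[
C(\zeta,\theta)=\{j\in[s]:W_{R_j}(\zeta)\ge\theta\}.
\]
The signs of the $s^2$ polynomials $W_{R_i}-W_{R_j}$ at $\zeta$ determine the ordering of the values $W_{R_j}(\zeta)$. Each ordering yields at most $s+1$ sets as $\theta$ varies. By Fact~\ref{fact:sign}, there are at most $\Pi$ different sets $C(\zeta,\theta)$, whatever the pools are. Put
\[
\alpha=s\Big(\frac2\ell-\frac3{\ell^2}\Big),\qquad
\beta=s\Big(\frac1\ell+\frac1{\ell^2}\Big),\qquad
\gamma=\frac\beta\alpha=\frac{\ell+1}{2\ell-3}\le\frac12+\frac2\ell\le\frac34.
\]
Let $\CC$ consist of the sets $C(\zeta,\theta)$ with at least $\alpha$ elements. Draw $H$ by Lemma~\ref{lem:hit}, taking $H=\emptyset$ if $\CC$ is empty, and set
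\[
S=\bigcup_{j\in H}B(R_j),\qquad |S|\le sD.
\]
We claim that, for every fixed $A$ with $|A|\le q$,
\begin{equation}\label{eq:success}
\Pr\big(S\text{ is $(\eps,0)$-informative and }S\cap A=\emptyset\big)\ge\lambda:=\frac1{60\sqrt\Pi}.
\end{equation}

Apply Fact~\ref{fact:vc} to the events $\{R:W_R(\zeta)\ge\theta\}$ on the finite space of pools, with $\tau=\ell^{-2}$. Except with probability $8\Pi e^{-\ell}\le1/4$, all their empirical frequencies are accurate to within $\ell^{-2}$. Suppose this is so. Take any $x,x'\in\X$, and let $\zeta=(\chi(x),\chi(x'))$ and $\theta=\omega(x,x')^k$. At least $2q+1$ sensors satisfy $\Delta_{\{i\}}(x,x')\ge\omega(x,x')$. By \eqref{eq:proxy}, a pool $R$ containing one of them has $W_R(\zeta)\ge\theta$. This has probability at least $1-e^{-2/\ell}\ge2/\ell-2/\ell^2$. Hence $|C(\zeta,\theta)|\ge\alpha$, and $H$ contains some $j\in C(\zeta,\theta)$. By \eqref{eq:proxy} and \eqref{eq:par},
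\[
\omega(x,x')^k\le W_{R_j}(\zeta)\le2D\,\Delta_S(x,x')^k\le(1+\eps)^k\Delta_S(x,x')^k.
\]
So $S$ is informative for every outcome of $H$.

Next let $J=\{j:R_j\cap A\neq\emptyset\}$. A pool meets $A$ with probability at most $1/\ell$, so Hoeffding's inequality gives $\Pr(|J|>\beta)\le e^{-64\ell}\le1/4$. With probability at least $1/2$, therefore, the frequencies are accurate and $|J|\le\beta$. Given such pools, Lemma~\ref{lem:hit} and $\Pi\le e^\ell$ give
\[
\Pr(H\cap J=\emptyset)\ge\tfrac14\,\Pi^{-1/2-2/\ell}\ge\frac{1}{4e^2\sqrt\Pi}.
\]
If $H\cap J=\emptyset$, then $S\cap A=\emptyset$. Since $8e^2<60$, this proves \eqref{eq:success}.

\emph{Step 3: all attacks at once.} Put $G_0=\lceil4\ell/\lambda\rceil+1\le300\ell\sqrt\Pi$, and draw $K=G_0q$ independent copies $S_1,\dots,S_K$ of $S$. A \emph{label} $(j,i)\in[K]\times[sD]$ points to the $i$-th smallest element of $S_j$, or to nothing if $|S_j|<i$.

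If the draws do not form an $(\eps,0)$-list, some set of at most $q$ sensors meets all informative draws. Sensors outside $\bigcup_jS_j$ play no role in this. Hence there are $q$ labels that point to a set $A'$ meeting all informative draws.

Fix $q$ labels and condition on the at most $q$ draws they refer to. This determines $A'$, and \eqref{eq:success} applies independently to each of the other draws. A union bound over the labels shows that the probability of failure is at most
\[
\binom{KsD}{q}(1-\lambda)^{K-q}
\le\big(eG_0sD\,e^{-4\ell}\big)^q
\le\big(300e\,\ell\,e^{-5\ell/2}\big)^q\le4^{-q}.
\]
By \eqref{eq:Pi} and the bound on $\ell$, we have $G_0\le G$ when $c$ is large enough. Also $sD\le\Pi\le G_0^2$, which bounds the size of each set.
\end{pf}

\begin{remark}\label{rem:design}
The proof is a design algorithm with failure probability at most $4^{-q}$. The bases in Lemma~\ref{lem:proxy} are $2$-approximate barycentric spanners, which can be computed efficiently \cite{AK08}. The family $\CC$ is found by listing the realizable signs of $s^2$ polynomials \cite{BPR}, and all sampling probabilities are rational. For rational $\Gamma$, the design time is thus a function of $(m,d,\eps)$ times a fixed polynomial in the input length. The list does not have to be kept secret.
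\end{remark}

The result passes to non-polynomial maps in two ways.

\begin{proposition}\label{prop:approx}
Let $\eps\in(0,1]$, and let $\Gamma$ be a polynomial map of degree at most $d$.
\begin{enumerate}
\item If $\|\Phi-\Gamma\circ\chi\|\le\sigma/2$ on $\X$ for some $\chi:\X\to\R^m$, then $\Phi$ has an $(\eps,\sigma)$-list of at most $qG(m,d,\eps)$ sets.
\item If \eqref{eq:mu} holds and $L(\Phi-\Gamma)\le\eps/(10\mu)$ on $\X$, then $\Phi$ has an $(\eps,0)$-list of at most $qG(n,d,\eps/2)$ sets.
\end{enumerate}
\end{proposition}

\begin{pf}
Tildes mark the quantities of the approximating map.

1) We have $|\Delta_I-\tilde\Delta_I|\le\sigma$ for all $I$. If $S$ is $(\eps,0)$-informative for $\Gamma\circ\chi$, then
\[
\omega\le\tilde\omega+\sigma\le(1+\eps)(\Delta_S+\sigma)+\sigma\le(1+\eps)(\Delta_S+2\sigma).
\]

2) Here $|\Delta_I-\tilde\Delta_I|\le\eps\omega/10$. If $S$ is $(\eps/2,0)$-informative for $\Gamma$, then
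\[
(1-\eps/10)\,\omega\le\tilde\omega\le(1+\eps/2)(\Delta_S+\eps\omega/10).
\]
Thus $(1-\eps/4)\omega\le(1+\eps/2)\Delta_S$, which gives $\omega\le(1+\eps)\Delta_S$.

In both cases, apply Theorem~\ref{thm:list} to the approximating map.
\end{pf}

\begin{remark}\label{rem:degree}
By the Weierstrass theorem, a suitable $\Gamma$ exists in 1) for every continuous $\Phi$ and $\sigma>0$, with $\chi(x)=x$. By its $C^1$ version, one exists in 2) whenever $\Phi$ is $C^1$ near $\X$. The degree depends on the regularity of the individual components, and on $\sigma$ in 1) or $\mu/\eps$ in 2). For instance, let $\X\subset[-1,1]^n$, and let all components be holomorphic, with a common bound, on a fixed polydisc about the origin of radius greater than one. Their Taylor series then converge geometrically in $C^1$. This gives $d=O(\ln(2+1/\sigma))$ and $d=O(\ln(2+\mu/\eps))$, respectively.
\end{remark}

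\subsection{Resilient State Estimation}\label{sec:est}

Let $\LL$ be an $(\eps,\sigma)$-list, and put $\bar\delta=(1+\eps)(\delta+\sigma)$. Compute the candidate $x_S$ of \eqref{eq:inspect} for each $S\in\LL$. A candidate is \emph{accepted} if
\begin{equation}\label{eq:test}
\|\hat z_i-\Phi_i(x_S)\|\le(2M+1)\bar\delta
\end{equation}
holds for at least $p-q$ indices $i$. The test needs one evaluation of $\Phi$. It is not necessary to know which members of $\LL$ are informative.

\begin{theorem}\label{thm:id}
Let $\Phi$ be continuous and $2q$-Lipschitz redundant with constant $M$. Let $\LL$ be an $(\eps,\sigma)$-list for $\Phi$, and let \eqref{eq:data} hold.
\begin{enumerate}
\item At least one candidate is accepted. For any accepted candidate, every index $i$ satisfying \eqref{eq:test} obeys
\[
\|\hat z_i-\Phi_i(x)\|\le(2M^2+4M+1)\bar\delta.
\]
\item If a vector-valued map $F$ satisfies $\|F(x')-F(x'')\|\le\mu_F\,\omega(x',x'')$ on $\X\times\X$, then
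\[
\big\|\midr\{F(x_S):x_S\text{ accepted}\}-F(x)\big\|\le\mu_F(M+2)\bar\delta.
\]
\end{enumerate}
\end{theorem}

The first part solves Problem~\ref{prob:id}. The second, with $F=\Phi$ and $\mu_F=M$, recovers $\Phi(x)$ to within $(M^2+2M)\bar\delta$. As in \cite{KLSJ}, observability is not needed for either conclusion.

\begin{pf}
Choose an informative $S^*\in\LL$ disjoint from $A$. The true state has residual at most $\delta$ on $S^*$, and hence so does the minimizer. Therefore $\Delta_{S^*}(x_{S^*},x)\le2\delta$, and
\begin{equation}\label{eq:good}
\omega(x_{S^*},x)\le2\bar\delta.
\end{equation}
Redundancy gives $\Delta_{[p]}(x_{S^*},x)\le2M\bar\delta$. So $x_{S^*}$ satisfies \eqref{eq:test} for all $i\notin A$, and it is accepted.

If $x_S$ is any accepted candidate, at least $p-2q$ indices satisfy \eqref{eq:test} and lie outside $A$. Hence
\begin{equation}\label{eq:acc}
\omega(x_S,x)\le(2M+2)\bar\delta.
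\end{equation}
Adding $\Delta_{[p]}(x_S,x)\le M(2M+2)\bar\delta$ to \eqref{eq:test} proves 1).

For 2), fix a coordinate and consider its errors $F(x_S)-F(x)$ over the accepted candidates. By \eqref{eq:acc}, all lie in $[-r_1,r_1]$ with $r_1=\mu_F(2M+2)\bar\delta$. By \eqref{eq:good}, one lies in $[-r_0,r_0]$ with $r_0=2\mu_F\bar\delta$. The largest error is therefore in $[-r_0,r_1]$, and the smallest is in $[-r_1,r_0]$. Their average has absolute value at most $(r_0+r_1)/2=\mu_F(M+2)\bar\delta$.
\end{pf}

To include the local scheme of \cite{KLSJ}, let $P_1,\dots,P_l\subset[p]$ be sensor groups with $|P_j|>2q$, and let $T_i^j$, $i\in P_j$, be Lipschitz maps on $\R^{n_i}$. Define
\[
\Psi^j=\col\{T_i^j\circ\Phi_i\}_{i\in P_j},\qquad
\Psi=\col\{\Psi^j\}_{j=1}^l,\qquad
\delta^j(t)=\max_{i\in P_j}L(T_i^j)\delta_i(t).
\]
The following theorem is our main result.

\begin{theorem}\label{thm:main}
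Consider \eqref{eq:plant} under Assumption~\ref{asm} and the attack model, and let $\eps\in(0,1]$.
\begin{enumerate}
\item Let $\Phi$ be $2q$-Lipschitz redundant with constant $M$ and have a Lipschitz left inverse. Let $d$ be a degree for which Proposition~\ref{prop:approx}.2 applies with $\mu=L(\Phi^{-1})M$. Such a degree always exists, and for polynomial $\Phi$ its own degree will do. Then an estimator performing at most $qG(n,d,\eps/2)$ inspections at each time achieves
\begin{equation}\label{eq:main1}
\|\hat x(t)-x(t)\|\le(1+\eps)L(\Phi^{-1})(M^2+2M)\,\delta(t),\qquad t\ge0.
\end{equation}
\item Let each $\Psi^j$ be $2q$-Lipschitz redundant with constant $M_j$, and let $\Psi$ have a Lipschitz left inverse. Suppose that $\|\Psi^j-\Gamma^j\circ\chi^j\|\le\sigma_j/2$ on $\X$, where $\chi^j:\X\to\R^{m_j}$, $\sigma_j\ge0$, and $\Gamma^j$ is polynomial of degree at most $d_j$. Then an estimator performing at most $q\sum_jG(m_j,d_j,\eps)$ local inspections at each time achieves
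\begin{equation}\label{eq:main2}
\|\hat x(t)-x(t)\|\le(1+\eps)L(\Psi^{-1})\max_j\big\{(M_j^2+2M_j)(\delta^j(t)+\sigma_j)\big\},\qquad t\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

Part 1) shows that the combinatorial search can be avoided without decomposing the system. Part 2) shows that a decomposition is still useful. If $\Psi^j$ depends only on a sub-state, as in \cite[Section~III-C]{KLSJ}, then $m_j$ can be taken to be the dimension of that sub-state.

\begin{pf}
1) The map $\Phi$ is smooth, so $d$ exists by Remark~\ref{rem:degree}. Proposition~\ref{prop:approx}.2 provides an $(\eps,0)$-list, and Proposition~\ref{prop:obs} gives \eqref{eq:data} at every time. Apply Theorem~\ref{thm:id}.2 with $F(x)=x$ and $\mu_F=\mu$.

2) The data $\{T_i^j(\hat z_i(t))\}_{i\in P_j}$ satisfy \eqref{eq:data} for the map $\Psi^j$ and the bound $\delta^j(t)$. Proposition~\ref{prop:approx}.1 provides an $(\eps,\sigma_j)$-list for $\Psi^j$. Theorem~\ref{thm:id}.2 with $F=\Psi^j$ then estimates $\Psi^j(x(t))$ to within $(1+\eps)(M_j^2+2M_j)(\delta^j(t)+\sigma_j)$. Stack these estimates and apply $\Psi^{-1}$.
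\end{pf}

\begin{remark}
Both parts apply under the hypotheses of \cite[Theorem~2]{KLSJ}. There $\Psi$ is an injective immersion, so it has a Lipschitz left inverse \cite[Proposition~1]{Kim19}, and part 2) applies for any $\sigma_j>0$. A set of $p-2q$ sensors omits at most $2q$ members of each $P_j$. Hence \eqref{eq:mu} holds with $\mu=L(\Psi^{-1})\max_{i,j}M_jL(T_i^j)$. Since $\Phi$ is Lipschitz on $\X$, the hypotheses of part 1) follow.
\end{remark}

\begin{remark}\label{rem:const}
The bound in \cite[Corollary~2]{KLSJ} is $L(\Phi^{-1})(2M^2+M)\delta(t)$. Bound \eqref{eq:main1} is smaller when $\eps<(M-1)/(M+2)$. Exhaustive search can nevertheless be more accurate. It identifies sensors to within $(2M+1)\delta$ \cite[Theorem~1]{KLSJ}. Moreover, any $x'$ that fits $p-q$ sensors to within $\delta$ has $\omega(x,x')\le2\delta$, so that $\|\Phi(x')-\Phi(x)\|\le2M\delta$. Theorem~\ref{thm:hard} addresses this gap.
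\end{remark}

\subsection{Limits of the Complexity Reduction}\label{sec:lower}

Say that $S$ \emph{determines} $x\in\X$ if $\Phi_S(x')\ne\Phi_S(x)$ for every other $x'\in\X$. Call a family $\LL$ \emph{sufficient} if, for every $x\in\X$ and every $A$ with $|A|\le q$, some member disjoint from $A$ determines $x$. Under \eqref{eq:mu}, every $(\eps,0)$-list is sufficient. Sufficiency asks for less, because it ignores noise and allows the member to depend on the state.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $\eta\in(0,1)$ there are constants $C$ and $d_0$ such that the following holds for all integers $d\ge d_0$ and $q\ge(n\ln d)^2$. There is a system \eqref{eq:plant} satisfying Assumption~\ref{asm}, with $\X=[0,1]^n$ and $p\le Cq$, for which:
\begin{enumerate}
\item on $\X$, the map $\Phi$ is polynomial of degree at most $d$, is $2q$-Lipschitz redundant, and has a Lipschitz left inverse;
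\item every sufficient family has at least $q\,d^{n-\eta}$ members.
\end{enumerate}
\end{theorem}

For fixed $n\ge2$ and $\eps$, the worst-case length of a shortest $(\eps,0)$-list is therefore $q\,d^{n+o(1)}$ in this range. The statement concerns families fixed in advance, and does not cover sets chosen after the data are seen.

\begin{pf}
Put
\[
\nu=\frac{\eta}{2n},\quad \rho=\Big(\frac{\nu}{12}\Big)^{1/\nu}\le\frac1{12},\quad
d_1=\lfloor d/n\rfloor,\quad N=d_1^{\,n}-1,\quad V=\lceil(\ln N)^2\rceil.
\]
For large $d$, we have $\max\{n,1/\rho\}\le V\le q$. We build a binary code with $N$ words and then realize it by a system.

\emph{Step 1: the code.} Draw $c^1,\dots,c^N\in\{0,1\}^V$ with independent bits, each equal to one with probability $\rho$. For $T\subset[V]$ and a pattern $w\in\{0,1\}^T$ with $|w|$ ones, let $Q(w)=\rho^{|w|}(1-\rho)^{|T|-|w|}$. Call $w$ \emph{rare} if $Q(w)<6V/N$. Put $Y(w)=(7\rho)^{|w|}$ for rare $w$, and $Y(w)=0$ otherwise. For large $d$, the following hold simultaneously with positive probability:
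\begin{itemize}
\item[(a)] every word has at most $\rho(1+\rho)V$ ones, and any two words differ in at least $2\rho(1-2\rho)V$ positions;
\item[(b)] for every $T$, each pattern that is not rare equals $c^j_T$ for at least two indices $j$;
\item[(c)] for every $T$, $\sum_jY(c_T^j)\le13VN^\nu$.
\end{itemize}
Indeed, (a) fails with probability at most $N^2e^{-2\rho^4V}$ by Hoeffding's inequality. For (b), split the words into two halves. A pattern that is not rare is absent from a given half with probability at most $e^{-2V}$. There are $3^V$ pairs $(T,w)$, so (b) fails with probability at most $2\cdot3^Ve^{-2V}$. For (c), use $Q\le(6V/N)^{1-\nu}Q^\nu$ on rare patterns to obtain
\[
\mathbb E\,Y(c^j_T)\le(6V/N)^{1-\nu}\big((1-\rho)^\nu+7\rho^{1+\nu}\big)^{|T|}\le6VN^{\nu-1}.
\]
The last step uses $(1-\rho)^\nu\le1-\nu\rho$ and $7\rho^\nu\le\nu$. Since $e^Y\le1+2Y$ on $[0,1]$, independence gives $\mathbb E\exp\sum_jY(c_T^j)\le\exp(12VN^\nu)$. By Markov's inequality, (c) fails with probability at most $2^Ve^{-V}$. All three bounds tend to zero.

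Fix such words. Repeat every position $b=\lceil(2q+1)/(2\rho(1-2\rho)V)\rceil$ times, and regard the $p=bV$ resulting positions as sensors. Any two lengthened words differ in at least $2q+1$ positions, and
\[
q\le\rho p\le\frac{q+1/2}{1-2\rho}+\rho V\le(1+4\rho)q.
\]
So $12q\le p\le2q/\rho$. The support $B_j$ of the $j$-th lengthened word has at most $(1+\rho)\rho p\le(1+6\rho)q$ elements.

\emph{Step 2: the attack.} Choose $j\in[N]$ uniformly. Then choose a uniformly random set $A_1\subset B_j$ of size $\min\{|B_j|,q-\lfloor\rho q\rfloor\}$. The fraction of $B_j$ left outside $A_1$ is at most $1-(1-\rho)/(1+6\rho)\le7\rho$. Hence any $r$ given elements of $B_j$ all avoid $A_1$ with probability at most $(7\rho)^r$.

Call $S\subset[p]$ \emph{useful} if it avoids $A_1$ and distinguishes word $j$ from all other words. Let $T\subset[V]$ be the set of original positions represented in $S$. If $S$ distinguishes word $j$, then $c^j_T$ is rare by (b). Also $|S\cap B_j|\ge|c^j_T|$. By (c),
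\[
\Pr(S\text{ is useful})\le\frac1N\sum_jY(c^j_T)\le13VN^{\nu-1}.
\]
Suppose that $|\LL|\le\rho qN^{1-\nu}/(13V)$. Then some outcome leaves at most $\lfloor\rho q\rfloor$ useful members, and each of these is nonempty. Add one element of each to $A_1$. The resulting set $A$ has at most $q$ elements and meets every member that distinguishes word $j$ from all the others. For large $d$, we have $\rho N^{1-\nu}/(13V)\ge d^{n-\eta}$. So 2) holds for any $\Phi$ whose values include a common nonzero multiple of all the lengthened words.

\emph{Step 3: the system.} Consider the curve $\zeta(\tau)=(\tau,\tau^{d_1},\dots,\tau^{d_1^{n-1}})$ and the nodes $x^j=\zeta(\tau_j)\in\X$, where $\tau_j=j/(N+1)$. Write exponents in base $d_1$. This shows that every polynomial in $\tau$ of degree at most $N$ is the restriction to the curve of a polynomial of degree at most $n(d_1-1)\le d-1$. Choose such polynomials $\Gamma_1,\dots,\Gamma_p$ and $\Theta_1$ so that $\Gamma_i(x^j)$ is the $i$-th symbol of the $j$-th lengthened word, and $\Theta_1(\zeta(\tau))=\prod_j(\tau-\tau_j)$. Put $\Theta_i=x_i-x_{i-1}^{d_1}$ for $2\le i\le n$. The map $\Theta=(\Theta_1,\dots,\Theta_n)$ vanishes exactly at the nodes. Its Jacobian is invertible there, since the roots $\tau_j$ are simple.

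Let $\mathcal V$ be the span of the polynomials $\Theta_i$ and $x_r\Theta_i$, $i,r\in[n]$. Its elements have degree at most $d$ and vanish at the nodes. It has two further properties.
\begin{itemize}
\item It separates any $x\ne x'$ that are not both nodes. Otherwise $\Theta(x)=\Theta(x')\ne0$ and $x_r\Theta(x)=x_r'\Theta(x)$ for all $r$, which forces $x=x'$.
\item For any $x$ and any unit vector $\xi$, some element has a nonzero derivative at $x$ along $\xi$. Otherwise $D\Theta(x)\xi=0$ and $\xi_r\Theta(x)=0$ for all $r$, so $x$ would be a node with a singular Jacobian.
\end{itemize}

Put $\Phi_i=\kappa\Gamma_i+w_i$, with $\kappa>0$ and $(w_i)\in\mathcal V^p$. Fix $2n+1$ sensors. For a given pair $(x,x')$ as above, the tuples $(w_i)$ for which none of these sensors separates the pair form an affine subspace of codimension $2n+1$. The pairs form a semialgebraic set of dimension $2n$. So the union of these subspaces is semialgebraic of positive codimension, and hence nowhere dense. The same argument applies to the pairs $(x,\xi)$ and vanishing derivatives. Choose $(w_i)$ outside these finitely many exceptional sets, with every $w_i$ as close to $\Theta_n$ as we wish.

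Now let $|I|=p-2q$, so that $|I|\ge2n+1$. By the choice of $(w_i)$, the map $\Phi_I$ is an immersion and separates all pairs other than pairs of nodes. It separates pairs of nodes by the distance of the code. It therefore has a Lipschitz left inverse on $\X$ \cite[Proposition~1]{Kim19}. This gives \eqref{eq:mu} for some $\mu$, and 1) follows.

Finally, take $f=g=0$ and $h_i=\Theta_n+\psi\cdot(\Phi_i-\Theta_n)$, where $\psi$ is smooth, compactly supported, and equal to one near $\X$. When $\kappa$ and $w_i-\Theta_n$ are small, $\partial h_i/\partial x_n\ge1/2$ on $\R^n$. Then $x\mapsto(h_i(x),x_1,\dots,x_{n-1})$ is a diffeomorphism. Assumption~\ref{asm} holds with $n_i=1$, and the observability maps equal $\Phi_i$ on $\X$.
\end{pf}

We turn to the dependence on $M$. In the $k$-SUM problem, one is given $k$ nonempty finite sets of integers and must decide whether one element can be chosen from each so that the sum is zero. The problem is W[1]-hard in $k$; see \cite{ALW14}, with color coding \cite{AYZ95} for the form with $k$ sets. An algorithm is \emph{fixed-parameter tractable} (FPT) in a parameter if its running time is at most a computable function of that parameter times a fixed polynomial in the input length.

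\begin{theorem}\label{thm:hard}
Fix $\eta\in(0,1)$. Consider rational inputs consisting of a box $\X\subset\R^n$, an affine map $\Phi$ with scalar blocks, and $q,M,\delta,\hat z$. It is promised that $\Phi$ is injective and $2q$-Lipschitz redundant with constant $M$, and that \eqref{eq:data} holds. Suppose that an algorithm, FPT in $n$, returns either an estimate of $\Phi(x)$ with error at most $M^{2-\eta}\delta$, or a set $I$ of $p-q$ sensors with $\|\hat z_I-\Phi_I(x)\|\le M^{2-\eta}\delta$. Then $k$-SUM is FPT in $k$. The same implication holds for randomized algorithms with bounded error.
\end{theorem}

For affine maps on a box, \eqref{eq:inspect} is a linear program. By Remark~\ref{rem:design}, our scheme, including its design, is then a randomized FPT algorithm with both errors of order $M^2\delta$. So the exponent two is optimal in this class, unless $k$-SUM has a randomized FPT algorithm.

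\begin{pf}
It suffices to find the solvable one of two given $k$-SUM instances when exactly one is solvable. Indeed, following \cite{Selman79}, split one set of an instance into two nonempty parts. Run the selection procedure, with its time limit, on the two resulting instances, and keep the selected one, or either one if no answer is returned. This preserves solvability. After at most as many steps as there are entries, all sets are singletons and the answer is immediate. In the randomized case, repeat each selection and take a majority.

Let the two instances be $(E^j_1,\dots,E^j_k)$, $j=0,1$, with entries bounded in absolute value by an integer $U\ge1$. Let $q$ be twice the total number of entries in both instances, and put
\[
Z=\big(3(k+2)^2U\big)^{\lceil1/\eta\rceil},\qquad M=(k+2)Z,\qquad\delta=U/Z,\qquad\hat z=0.
\]
The state is $(w,\xi^0,\xi^1)\in[0,1]\times[-U,U]^{2k}$. Write $\tau_0=1-w$ and $\tau_1=w$. For $j=0,1$, form a group of exactly $q+k+1$ sensors, consisting of
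\[
\xi_i^j-b\tau_j\quad(i\in[k],\ b\in E_i^j),\qquad \sum_{i=1}^k\xi_i^j,\qquad\text{and copies of }Z\tau_j.
\]
Each group has more than $q/2$ copies of $Z\tau_j$. Outside the groups, add $2q+1$ copies of $\xi^j_i/Z$ for all $i$ and $j$. The input has polynomial length, and $n=2k+1$.

We check redundancy. Take two states, with difference $(\bar w,\bar\xi^0,\bar\xi^1)$. The sensors outside the groups give $\|\bar\xi^j\|\le Z\omega$. If $\bar w\ne0$, call a sensor \emph{small} when its two values differ by less than $|\bar w|/(k+1)$. No copy of $Z\tau_j$ is small. At most one sensor from each $E_i^j$ is small, since distinct entries differ by at least one. So a group has at most $k+1$ small sensors. If it has $k+1$, the corresponding entries satisfy $|\sum_ib_i|\,|\bar w|<|\bar w|$, and they solve that instance.

Only one instance is solvable, so the groups contain at most $2k+1$ small sensors in total. At least $2q+1$ sensors are therefore not small, and $|\bar w|\le(k+1)\omega$. Since $U\le Z$, the two values of every sensor differ by at most $(k+2)Z\omega$. Thus $\Phi$ is injective and $2q$-Lipschitz redundant with constant $M$.

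Let instance $j$ be the solvable one. Take $w=j$, $\xi^{1-j}=0$, and $\xi^j$ equal to a solution. All sensors of group $1-j$ vanish, as do $k+1$ sensors of group $j$. The sensors outside the groups have absolute value at most $\delta$. So \eqref{eq:data} holds for this state.

Finally, $M^{2-\eta}\delta\le(k+2)^2UZ^{1-\eta}\le Z/3$. An estimate of the component $Z\tau_1=Zj$ to this accuracy reveals $j$. A set $I$ as in the theorem omits all copies of $Z\tau_j$. It omits only $q$ sensors, so it cannot also omit all copies of $Z\tau_{1-j}$. Hence it reveals $j$ as well.
\end{pf}

\section{Numerical Example}\label{sec:ex}

We evaluate Theorem~\ref{thm:id} on the example of \cite[Section~IV]{KLSJ}. There $n=3$, $p=20$, $q=4$, and
\[
\Phi_i(x)=\begin{cases}
x_1-\tfrac12x_3^2+\tfrac{i}{10}x_2,& 1\le i\le10,\\[2pt]
\tfrac12(x_3-\sin x_2),& 11\le i\le20.
\end{cases}
\]
Exhaustive identification has $4845$ cases, and the local scheme has $420$.

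The general bound \eqref{eq:G} is of no use at this size, but a short list can be written down directly. Let $S_j=\{j,j+5,j+10\}$ for $j=1,\dots,5$. The last ten maps coincide, so $\Delta_{S_j}=\Delta_I$ for the twelve-element set $I=\{j,j+5,11,\dots,20\}$. Hence $\omega\le\Delta_{S_j}$. The five sets are disjoint, so they form a $(0,0)$-list. No shorter one exists, because four sensors can meet any four nonempty sets.

Any twelve sensors include one of the last ten and two sensors $i_1<i_2\le10$. For $i\le10$,
\[
\Phi_i=(1-\tau)\Phi_{i_1}+\tau\Phi_{i_2},\qquad \tau=\frac{i-i_1}{i_2-i_1}\in[-8,9].
\]
So $M=17$ is a redundancy constant. Five inspections of three sensors each therefore recover $\Phi(x)$ to within $(M^2+2M)\delta=323\,\delta$. For the same constant, \cite[Theorem~1]{KLSJ} states the bound $595\,\delta$. The existence of $q+1$ disjoint informative sets is a special feature of this example, and Theorem~\ref{thm:lower} shows that it fails in general.

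\section{Conclusion}\label{sec:con}

For redundantly observable systems of fixed dimension and degree, resilient state estimation needs only a number of inspections linear in the number of attacked sensors. The bound is independent of the total number of sensors and requires no decomposition of the plant. In the range of Theorem~\ref{thm:lower}, the list length $q\,d^{n+o(1)}$ is optimal in the worst case. The quadratic dependence of the error on the redundancy constant is optimal for FPT algorithms, conditionally on the hardness of $k$-SUM. It remains to reduce the large factor that multiplies $d^m$ in \eqref{eq:G}, and to find a deterministic design of comparable cost.

\end{document}
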